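# Learning Item Prices for Indivisible Goods: Basket Feedback Halves the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a seller can learn item prices for $d$ indivisible goods by observing the baskets that customers buy. Customers buy at most $L$ units of each good, and their valuations come from an arbitrary unknown distribution. Complements, substitutes, correlations and atoms are all allowed. Searching a price grid finds an $\varepsilon$-optimal price vector from about $\varepsilon^{-(d+2)}$ customers. We give an algorithm that needs only $\widetilde O(\varepsilon^{-(d+5)/2})$, where $\widetilde O$ hides factors polynomial in $L$ and $\log(1/\varepsilon)$. We also prove that $\Omega(\varepsilon^{-(d+4)/2})$ customers are necessary once $L$ is logarithmic in $1/\varepsilon$. For such $L$, this determines the sample exponent to within $1/2$ in every dimension, and the minimax regret exponent is $1-2/d+O(1/d^2)$. The improvement comes from second moments of the baskets. With only noisy observations of mean demand, the grid bound is optimal.

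## 1 Introduction

Nonparametric online learning usually pays a factor $1/\varepsilon$ for each coordinate of the decision. Pricing several products is a basic example. A change in one price can move the demand for every product, and the seller sees purchases but never valuations.

We consider the standard model with unrestricted quasi-linear customers.

> **Item pricing with basket feedback.** For $t=1,2,\ldots,T$:
> 1. The seller posts unit prices $p_t\in[0,1]^d$.
> 2. A customer arrives with a private valuation $v_t:\{0,\ldots,L\}^d\to\mathbb R$.
> 3. The customer buys a basket $q_t\in\arg\max_q\{v_t(q)-p_t\cdot q\}$.
> 4. The seller observes $q_t$ and earns $p_t\cdot q_t$.

For one good, the optimal regret is $\widetilde\Theta(T^{2/3})$ (Kleinberg and Leighton, 2003). For $d$ goods, the general-purpose method treats each point of a price grid as a separate arm. With Lipschitz revenue this needs about $\varepsilon^{-(d+2)}$ samples and has regret about $T^{(d+1)/(d+2)}$. To our knowledge, no better rate was known for arbitrary valuations. We ask whether each additional good must cost a factor $1/\varepsilon$.

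**Main contribution.** Each good costs a factor $1/\sqrt\varepsilon$. Our algorithm, *Corner-Test Pricing*, uses $\widetilde O(\varepsilon^{-(d+5)/2})$ customers and has regret $\widetilde O(T^{1-2/(d+7)})$. These bounds improve on the grid for $d\ge2$ and $d\ge4$, respectively. We prove lower bounds of $\Omega(\varepsilon^{-(d+4)/2})$ customers and $\Omega(T^{1-2/(d+4)})$ regret.

**Scope of the bounds.** The upper bounds hold for every $L\ge1$, including arbitrary combinatorial valuations over distinct items. The lower bounds require logarithmic $L$. They therefore apply to every guarantee that is polynomial in $L$, but do not determine the rate for a constant $L$. A factor $\varepsilon^{-1/2}$, independent of $d$, separates the two sample bounds.

**Algorithmic idea.** A customer divides price space into polyhedra, one for each basket. On a two-dimensional slice, call a point where three or more regions meet a *corner*. Away from corners, demand on the slice is a sum of one-dimensional step functions. The expected number of corners in a region can be estimated from pairwise products of purchased quantities. The algorithm uses these estimates to discard regions whose demand has no fine structure.

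**Technical contribution.** A region survives only if it has corner mass about $\varepsilon$ on every tested plane. Corners lie on flats of codimension two, and these flats have bounded total mass. Each factor $1/\varepsilon$ therefore locates two coordinates of a surviving region. The lower bound shows that, with logarithmic $L$, faces of higher codimension can be hidden from the seller entirely.

**Table 1.** Rates for fixed $d$, omitting the factors hidden by $\widetilde O$.

| Setting | Samples | Regret | Reference |
|---|---|---|---|
| One good, arbitrary values | $\varepsilon^{-3}$ | $T^{2/3}$ | Kleinberg and Leighton (2003); Paes Leme et al. (2023) |
| All-or-nothing trade, $d$ thresholds | $\varepsilon^{-3}$ | $T^{3/4}$ | Castiglioni et al. (2026a) |
| Lipschitz revenue | $\varepsilon^{-(d+2)}$ | $T^{1-1/(d+2)}$ | Kleinberg et al. (2019) |
| **Arbitrary valuations, upper bound** | $\varepsilon^{-(d+5)/2}$ | $T^{1-2/(d+7)}$ | Theorem 1 |
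| **Arbitrary valuations, lower bound** | $\varepsilon^{-(d+4)/2}$ | $T^{1-2/(d+4)}$ | Theorem 2 |

Section 2 discusses earlier work, and Section 3 sets up the model. The algorithm is in Section 4 and its guarantees are in Section 5. Section 6 lists what remains open. Appendices A and B contain complete proofs.

## 2 Related Work

**Multi-product pricing under regularity.** Besbes and Zeevi (2012) study nonparametric network revenue management with regular demand. Balcan et al. (2018) obtain bandit guarantees for item pricing under dispersion conditions. Roth et al. (2017) give polynomial bounds for welfare, which has a convex structure that revenue lacks. Badanidiyuru et al. (2018) formulate pricing with arbitrary multi-product, multi-unit demand under supply limits. Their general guarantee is relative to a finite set of price vectors.

**Discontinuous responses.** Discounting prices to make revenue robust is a standard device (Balcan et al., 2008). For one good with contexts, Xu and Wang (2026) combine a conservative markdown with the fact that the jumps of demand sum to at most one. Lemmas 4 and 9 are multi-good counterparts of those two tools. In contract design, Zhu et al. (2023) exploit a one-sided continuity, and Ai et al. (2026) show that the grid exponent $(d+1)/(d+2)$ is minimax with $d+1$ outcomes.

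The closest improvement over grids is due to Castiglioni et al. (2026a). They learn a multivariate distribution function on a fine grid from $\widetilde O(\varepsilon^{-3})$ one-bit queries by refining only the boxes of large mass. Castiglioni et al. (2026b) improve the resulting regret in two dimensions. Our search also refines only heavy boxes. General demand is not a distribution function, however, and Theorem 2 rules out a dimension-free exponent.

**Geometric tools.** Baldwin and Klemperer (2019) develop the polyhedral geometry of demand for indivisible goods. Our corner statistic is the very weak Hessian determinant (Iwaniec, 2001). Our frequency decomposition uses slowly varying metrics (Hörmander, 1983, §1.4). Codimension-two faces also produce the exponent $d/2$ in Klee's measure problem (Overmars and Yap, 1991).

**Lower bounds.** As in Kleinberg and Leighton (2003), we hide a bump in a flat revenue function. The new difficulty is to realize the bump with utility-maximizing customers while preserving the entire basket distribution at all prices outside a small ball.

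## 3 Problem Setup

Let $q_v(p)$ be the basket bought by customer $v$ at prices $p$. Define
$$R(p)=\mathbb E[p\cdot q_v(p)],\qquad R^\star=\sup_{p\in[0,1]^d}R(p),\qquad \mathrm{Reg}_T=TR^\star-\mathbb E\sum_{t=1}^TR(p_t).$$
A learner is *$\varepsilon$-optimal* if, for every customer distribution, its output $\hat p$ satisfies $\mathbb E[R^\star-R(\hat p)]\le\varepsilon$. Its sample complexity is the maximum number of customers it uses.

### 3.1 Assumptions

**Assumption 1 (Independent quasi-linear customers).** Customers are i.i.d. Each has a valuation on $\{0,\ldots,L\}^d$ and an arbitrary measurable tie-breaking rule. The seller knows $d\ge2$ and $L\ge1$.

The upper bound needs nothing else. The customers in the lower bound also have monotone valuations with $v(0)=0$.

### 3.2 Notation

Constants $c,C$ depend only on $d$ and may change from line to line. We take $\varepsilon<1/3$. We write $X\lesssim Y$ if $X\le C(L\log(1/\varepsilon))^CY$, and call $X$ *moderate* if $X\lesssim1$. The notation $\widetilde O$ hides the same factors, with $\log T$ in regret bounds.

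Let $\mathsf B$ be the Euclidean unit ball. Ellipsoids are open and centered at the origin. We write $|A|$ for the volume of a set in its own dimension, and $A/\Pi$ for its orthogonal projection onto $\Pi^\perp$. Zero-dimensional volume is one. For an ellipsoid $W$ and a subspace $\Pi$, the product $|W\cap\Pi|\,|W/\Pi|$ equals $|W|$ up to a dimensional constant.

Put $H=d!(2L+2)^d$. We use three families of moderate size:

- $\mathcal A$ consists of the nonzero integer vectors of sup-norm at most $2L+2$.
- $\mathcal P$ consists of the planes spanned by two integer vectors of sup-norm at most $H$.
- $\mathcal E$ consists of the nonzero integer vectors of sup-norm at most $2d(2L+2)H^2$.

By Cramer's rule, any subspace cut out by vectors of $\mathcal A$ has an integer basis of sup-norm at most $H$. If $a\in\mathcal A$ is not orthogonal to $\Pi=\operatorname{span}(b,b')\in\mathcal P$, then $\Pi\cap a^\perp$ is spanned by $(a\cdot b')b-(a\cdot b)b'\in\mathcal E$.

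## 4 Algorithm

Corner-Test Pricing splits a smoothed demand function into a moderate number of components. Stage 1 locates the regions where each component may be large. Stage 2 estimates it on those regions. Stage 3 maximizes the estimated revenue.

**Extended utility.** Let $\bar p$ be the coordinatewise clipping of $p\in\mathbb R^d$ to $[0,1]^d$. Define
$$u_v(p)=\max_q\{v(q)-\bar p\cdot q\}+(L+1)\|p-\bar p\|_1 .$$
For each $q$, the function $-\bar p\cdot q+(L+1)\|p-\bar p\|_1$ is separable and convex. Hence $u_v$ is a maximum of at most $(2L+3)^d$ affine pieces with distinct integer slopes. Differences of these slopes lie in $\mathcal A$.

To *query* $p$, the seller posts $\bar p$ and observes a basket $q$. It sets $Y_i=-q_i$ if $p_i\in[0,1]$, sets $Y_i=-(L+1)$ if $p_i<0$, and sets $Y_i=L+1$ if $p_i>1$. Then $Y$ is a subgradient of $u_v$ at $p$, so $Y=\nabla u_v(p)$ almost everywhere. The query also reveals
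$$f_v(p)=q_v(\bar p)\,\mathbf 1\{p\in[0,1]^d\}.$$
We write $f=\mathbb Ef_v$.

**Corner mass.** Fix $\Pi\in\mathcal P$. A *corner* of the slice $y+\Pi$ is a point where the restriction of $u_v$ has a two-dimensional subdifferential. Its *weight* is the area of that subdifferential. Weights are moderate, and integrality makes them at least $1/(2dH^2)$. Define
$$\kappa_{v,\Pi}(A)=\int_{\Pi^\perp}\big(\text{total weight of corners of }y+\Pi\text{ in }A\big)\,dy,\qquad M_\Pi(x,W)=\frac{\mathbb E\,\kappa_{v,\Pi}(x+W)}{|W/\Pi|}.$$

**Corner tests.** Given $x$ and an ellipsoid $W$, let $\psi$ be an affine copy of a fixed smooth cutoff with values in $[0,1]$. It equals one on $x+W$ and zero outside $x+2W$. The test queries a uniform point $p\in x+2W$ and records
$$X=\frac{|2W|}{|W/\Pi|}\Big(\psi_{12}(p)Y_1Y_2-\tfrac12\psi_{11}(p)Y_2^2-\tfrac12\psi_{22}(p)Y_1^2\Big).\tag{1}$$
In (1), subscripts denote derivatives and components in an orthonormal basis of $\Pi$.

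**Packets.** Set $\gamma=\varepsilon/(2dL)$ and $\eta=\gamma/(4dLH)$. Let $\varphi$ be the density of $N(0,\sigma^2I)$. Choose $\varepsilon\lesssim\sigma\le\eta$ so that $\varphi$ has mass at most $\varepsilon/(dL)$ outside $(\eta/2)\mathsf B$.

We use a moderate number $k_0$ of *packets* $(K,Z)$. Each consists of a real Schwartz kernel $K$ and an ellipsoid $Z$. The semi-axes $r_1\le\dots\le r_d$ of $Z$ are powers of two, with $r_1\gtrsim\varepsilon$ and $r_d\lesssim1$. The packets do not depend on the customers, and satisfy:

- **(P1)** $\|\varphi*f-\sum_KK*f\|_\infty\le\varepsilon$.
- **(P2)** $\|K\|_\infty\lesssim1/|Z|$, and $\int_{\mathbb R^d\setminus Z}|K|\le\varepsilon/\big(k_0(2L+3)^{2d+1}\big)$.
- **(P3)** Each $e\in\mathcal E$ is *cancelled*, meaning that $K$ integrates to zero on every line parallel to $e$, or *long*, meaning that $Z$ contains a vector of length $2\sqrt d$ parallel to $e$.

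**Tiles.** For a power of two $\rho$, let $Z^\rho$ have the same principal directions as $Z$ and semi-axes $\max(r_i,\rho)$. The *tiles at level $\rho$* are the dyadic boxes in these directions with side lengths $\max(r_i,\rho)$. A tile has at most $2^d$ children at level $\rho/2$. A plane $\Pi\in\mathcal P$ is *round at level $\rho$* if $\operatorname{diam}(Z^\rho\cap\Pi)\le\Lambda_0\rho$.

The moderate parameters $\Lambda_0,\Lambda_1$, the threshold $\tau\gtrsim\varepsilon$, and the batch size $N\lesssim\varepsilon^{-2}$ are fixed in Appendix A.

> **Algorithm 1: Corner-Test Pricing**
>
> Let $\mathcal G$ be a grid that forms an $\eta/2$-net of $[0,1]^d$. Run Stages 1 and 2 for each packet $(K,Z)$.
>
> **Stage 1: search.** Start with the tiles at level $\max(1,r_d)$ that meet $[0,1]^d$. At each level $\rho$, down to $r_1$:
> 1. For each current tile with center $x$, and each round plane $\Pi$, average $N$ copies of (1) with $W=\Lambda_1Z^\rho$.
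> 2. Discard the tile if any of its averages is below $2\tau$.
> 3. If $\rho>r_1$, replace each surviving tile by its children.
>
> **Stage 2: estimation.** For each final surviving tile with center $x$, query $N$ uniform points $p_j$ of $A=x+(1+\sqrt d)Z$. For every $p\in\mathcal G$ in the tile, set
> $$\widehat F_K(p)=\frac{|A|}{N}\sum_{j=1}^NK(p-p_j)\,\mathbf 1\{p-p_j\in Z\}\,f_{v_j}(p_j).$$
> On discarded tiles, set $\widehat F_K=0$.
>
> **Stage 3: selection.** Choose $p'\in\arg\max_{p\in\mathcal G}\,p\cdot\sum_K\widehat F_K(p)$. Output the clipping of $p'+N(0,\sigma^2I)$.

### 4.1 Mechanics of the Algorithm

**Shape of the tiles.** An atom in the valuation distribution makes demand jump along entire faces. The packets are elongated in the directions along which such jumps can extend. One estimate can then serve a long, thin region.

**Round planes.** The range of (1) grows with the eccentricity of $W\cap\Pi$. We test only nearly circular sections, so every test costs $\widetilde O(\varepsilon^{-2})$ customers.

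**One light plane suffices.** Property (P3) lets a packet cancel the step functions on any corner-free slice. A single plane with small corner mass therefore certifies that the packet's component is small.

## 5 Sample Complexity and Regret Analysis

**Theorem 1 (Upper bounds).** Under Assumption 1, there is an $\varepsilon$-optimal learner that uses $\widetilde O(\varepsilon^{-(d+5)/2})$ customers. There is also a policy with
$$\mathrm{Reg}_T=\widetilde O\big(T^{(d+5)/(d+7)}\big).$$

**Theorem 2 (Lower bounds).** For each $d\ge2$ there are $c,C>0$ with the following properties. If $\varepsilon\le c$ and $L\ge C\log(1/\varepsilon)$, every $\varepsilon$-optimal learner needs at least $c\,\varepsilon^{-(d+4)/2}$ customers. If $T\ge C$ and $L\ge C\log T$, every policy has, on some instance,
$$\mathrm{Reg}_T\ge c\,T^{(d+2)/(d+4)}.$$

The next result shows that mean demand alone does not support the improvement.

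**Proposition 3 (Mean-demand feedback).** Suppose that posting $p$ reveals only $\mathbb E[q_v(p)]$ plus independent $N(0,I_d)$ noise. Then $\varepsilon$-optimal learning needs $\Omega(\varepsilon^{-(d+2)})$ observations, even for $L=1$.

**Proof architecture.** A markdown shows that smoothing at scale about $\varepsilon$ loses little revenue. The packets decompose the smoothed demand. Three further lemmas show that the tests measure corner mass, that corner mass bounds each component, and that coarse tests cannot miss fine corners. A counting argument then bounds the number of surviving tiles.

**Key lemmas.**

**Lemma 4 (Markdown).** For every $p^\star\in[0,1]^d$, there is a ball of radius $\eta$ in $(0,1)^d$ on which $R\ge R(p^\star)-\varepsilon$.

*Proof sketch.* There are finitely many differences between baskets. One price movement can therefore favor the dearer basket of every pair, up to near-ties. See Appendix A.1.

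**Lemma 5 (Packets).** Packets with the properties listed in Section 4 exist.

*Proof sketch.* Use a smooth partition of frequency space that becomes finer near the hyperplanes $e^\perp$, $e\in\mathcal E$. See Appendix A.2.

**Lemma 6 (Corner tests).** The statistic (1) satisfies
$$M_\Pi(x,W)\le\mathbb EX\le2^{d-2}M_\Pi(x,2W).$$
In every test made by Algorithm 1, $|X|\lesssim1$.

*Proof sketch.* In two dimensions, the Hessian determinant is a sum of second derivatives of products of first derivatives. See Appendix A.3.

**Lemma 7 (Corners control packets).** For every packet, every $\Pi\in\mathcal P$ and every $p$,
$$\|K*f(p)\|_\infty\le\Lambda\,M_\Pi(p,3Z)+\varepsilon/k_0,$$
where $\Lambda$ is moderate.

*Proof sketch.* Corner-free slices contribute only through the tail of $K$. See Appendix A.4.

**Lemma 8 (Persistence).** There is a moderate $\Lambda_1\ge\sqrt d$ such that, if $p$ lies in a level-$\rho$ tile with center $x$, then for all $\Pi\in\mathcal P$,
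$$M_\Pi(p,3Z)\lesssim M_\Pi(x,\Lambda_1Z^\rho).$$

*Proof sketch.* As a slice moves, its corner weight is conserved and travels at moderate speed. See Appendix A.5.

**Lemma 9 (Few surviving tiles).** There is a moderate $\Lambda_0$ such that the following holds. If $\tau\gtrsim\varepsilon$ and all test averages are within $\tau$ of their means, then $\widetilde O(\varepsilon^{-(d+1)/2})$ tiles survive at each level.

*Proof sketch.* Each passed test confines two linear forms of the price to a set of small area. We choose the next plane in their kernel and repeat. See Appendix A.6.

**Proof sketch of the theorems.** Lemmas 6–8 show that discarding is safe. Lemma 9 bounds the number of batches, and Lemma 4 converts accurate estimates into a good price (Appendix A.7). For Theorem 2, we place a revenue bump of height about $\varepsilon$ in an arbitrary ball of radius about $\sqrt\varepsilon$. The basket distribution outside that ball does not change (Appendix B).

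## 6 Discussion and Conclusion

**Limitations and extensions.** We do not determine the exact sample exponent within $[d/2+2,\ d/2+5/2]$. Our regret bound uses explore-then-commit, and cheaper exploration might improve it. For constant $L$, a better dependence on $d$ remains possible. The hidden factors grow quickly with $d$, so the algorithm establishes a rate and is not yet a practical method.

**Conclusion.** Utility maximization over indivisible goods constrains demand even when valuations are arbitrary. Pairwise co-purchase statistics expose this structure and halve the leading term of the sample exponent. With logarithmically many units per good, no use of the full baskets can reduce that leading term further.

## Appendix A: Proofs for the Upper Bound

### A.1 Proof of Lemma 4

Consider the hyperplanes $a^\perp$ for nonzero $a\in\{-L,\ldots,L\}^d$. Choose an open chamber of this arrangement whose closure contains $p^\circ=p^\star-\gamma\mathbf 1$. Call $a$ *positive* if it has positive inner product with the points of this chamber. Exactly one of $\pm a$ is positive, and a positive $a$ satisfies $a\cdot p^\circ\ge0$.

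The polyhedron $\{g:a\cdot g\ge1\text{ for all positive }a\}$ is nonempty and contains no line. By Cramer's rule it has a vertex $g$ with $\|g\|_\infty\le H$. Let $p$ be within distance $\eta$ of $p^\star-\gamma g/(2H)$. Then $\|p-p^\star\|_\infty<\gamma$, and
$$a\cdot(p^\star-p)\ge\frac{\gamma}{2H}-dL\eta>0\quad\text{for every positive }a.\tag{2}$$

If the coordinate vector $e_i$ is positive, then $p_i^\star\ge\gamma$ and $p_i<p_i^\star$. Otherwise $p_i^\star\le\gamma$ and $p_i>p_i^\star$. In both cases $p_i\in(0,1)$.

Fix a customer and let $a=q_v(p)-q_v(p^\star)$. Adding the two optimality inequalities gives $a\cdot(p^\star-p)\ge0$. By (2), $a$ is zero or positive. Hence $a\cdot p^\star\ge\gamma\,a\cdot\mathbf 1\ge-dL\gamma$, and
$$p\cdot q_v(p)\ge p^\star\cdot q_v(p)-dL\gamma\ge p^\star\cdot q_v(p^\star)-\varepsilon .$$
Taking expectations proves the lemma. ∎

### A.2 Proof of Lemma 5

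For a frequency $\xi\in\mathbb R^d$, define the norm
$$\|\omega\|_\xi^2=\sum_{e\in\mathcal E}\frac{(e\cdot\omega)^2}{(1+|e\cdot\xi|)^2},$$
and let $D(\xi,t)$ be the ball of radius $t$ about $\xi$ in this norm. On $D(\xi,1/4)$, each quantity $1+|e\cdot\xi|$ changes by a factor in $[3/4,5/4]$. So if two balls of radius $1/4$ meet, their norms agree within a factor two.

**Covering.** Choose $\Xi$ to be a moderate multiple of $1/\sigma$ such that $L\int_{|\xi|>\Xi}\widehat\varphi\le\varepsilon$. Greedily choose centers $\xi_k$ in $\Xi\mathsf B$, each outside all earlier balls $D(\xi_j,1/8)$. The balls $D(\xi_k,1/32)$ are disjoint. By a volume comparison, each $D(\xi_k,1/4)$ meets at most $C$ others.

Let $J(\xi)$ be the square root of the determinant of the quadratic form $\|\cdot\|_\xi^2$. Its integral over each $D(\xi_k,1/32)$ is at least $c$. The Cauchy–Binet formula gives
$$J(\xi)\le\sum_{e^1,\ldots,e^d\in\mathcal E}\frac{|\det(e^1,\ldots,e^d)|}{\prod_i(1+|e^i\cdot\xi|)} .$$
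All these balls lie in $\{\|\xi\|_\infty\le2\Xi+1\}$. Changing variables to $e^i\cdot\xi$ shows that each summand has a moderate integral there. The greedy process therefore covers $\Xi\mathsf B$ after a moderate number $k_0$ of steps.

**Kernels.** Fix a bump $\beta$ with values in $[0,1]$, equal to one on $\mathsf B/8$ and supported in $\mathsf B/4$. Choose it in the Gevrey class, with $|\partial^\alpha\beta|\le C^{|\alpha|+1}(|\alpha|!)^2$. Let $\beta_k$ be its affine copy on $D(\xi_k,1/4)$, and put
$$\chi_k=\beta_k\prod_{j<k}(1-\beta_j),\qquad \widehat{K_k}=\chi_k\widehat\varphi .$$
The sum $\sum_k\chi_k$ lies in $[0,1]$ and equals one on $\Xi\mathsf B$. Each coordinate of $\widehat f$ is bounded by $L$, so Fourier inversion gives (P1).

Let $Z_k^0$ be the unit ball of the norm dual to $\|\cdot\|_{\xi_k}$. Its closure contains $e/(1+|e\cdot\xi_k|)$ for each $e\in\mathcal E$. It thus contains a ball of radius $c/\Xi$, and it has moderate diameter.

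In coordinates adapted to $\xi_k$, the function $\chi_k$ is a product of at most $C$ uniformly Gevrey functions. Repeated integration by parts bounds its inverse Fourier transform by
$$\frac{C}{|Z_k^0|}\exp\big(-c\|x\|_{Z_k^0}^{1/2}\big).$$
Convolving with $\varphi$ does not increase the supremum, and $\sigma\Xi$ is moderate. Hence (P2) holds when $Z_k$ is a sufficiently large moderate dilate of $Z_k^0$. Take the dilation factor to be at least $5\sqrt d$, and round the semi-axes up to powers of two.

If $|e\cdot\xi_k|\ge1$, then $D(\xi_k,1/4)$ misses $e^\perp$. Thus $\widehat{K_k}$ vanishes on $e^\perp$, and $e$ is cancelled. Otherwise $e/2\in Z_k^0$, so $e$ is long. This proves (P3). Taking real parts of the kernels preserves all three properties. ∎

### A.3 Proof of Lemma 6

For a smooth function $u$ of two variables, direct differentiation gives
$$\det\nabla^2u=\partial_{12}(u_1u_2)-\tfrac12\partial_{11}(u_2^2)-\tfrac12\partial_{22}(u_1^2).$$
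Apply this to mollifications of $u_v$ on a slice, and integrate against $\psi$. The gradients converge boundedly almost everywhere.

We use the standard fact that locally uniform convergence of convex functions implies weak convergence of their Monge–Ampère measures $A\mapsto|\partial u(A)|$ (Gutiérrez, 2001, Chapter 1). The Monge–Ampère measure of our limit is the weighted sum of its corners. Integrating over slices gives
$$\mathbb EX=\frac1{|W/\Pi|}\,\mathbb E\int\psi\,d\kappa_{v,\Pi}.$$
This implies both bounds on the mean.

For $W=\Lambda_1Z^\rho$, the second derivatives of $\psi$ are at most $C/(\Lambda_1\rho)^2$. If $\Pi$ is round, then $|2W|/|W/\Pi|\le C(\Lambda_0\Lambda_1\rho)^2$. Hence $|X|\le C\Lambda_0^2L^2$. ∎

### A.4 Proof of Lemma 7

Fix a customer and a coordinate of $f_v$. We integrate $K(p-\cdot)f_v$ over slices parallel to $\Pi$.

On almost every slice, distinct affine pieces of $u_v$ have distinct restrictions. The function $f_v$ is then almost everywhere constant on each two-dimensional cell. A cell on which it is nonzero lies in $[0,1]^d$. There are at most $(2L+3)^{2d}$ edges between cells. Each is parallel to a vector of $\mathcal E$, and its endpoints, if any, are corners.

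**Slices with a corner in $p+3Z$.** By the lower bound on weights, these slices have measure at most $2dH^2\kappa_{v,\Pi}(p+3Z)$ in $\Pi^\perp$. On each of them, the integral over $p+Z$ is
$$\lesssim\frac{|Z\cap\Pi|}{|Z|}\lesssim\frac1{|Z/\Pi|}.$$

**Other slices meeting $p+Z$.** Every edge that meets $p+2Z$ is a full chord of the section of $p+3Z$. On the section of $p+2Z$ we can therefore write
$$f_v=c_0+\sum_jc_j\mathbf 1_{H_j},\qquad |c_j|\le L,\tag{3}$$
where the $H_j$ are half-planes bounded by these chords.

Suppose $c_j\ne0$. The corresponding chord borders a cell inside the unit cube, so its length is at most $\sqrt d$. Its direction is not long, since otherwise the chord would extend by $2\sqrt d$ within $p+3Z$. The direction is thus cancelled, and $K(p-\cdot)\mathbf 1_{H_j}$ integrates to zero over the slice.

If some vector of $\mathcal E\cap\Pi$ is cancelled, the constant term also integrates to zero. Otherwise all these vectors are long, and (3) has no jumps. The section of $p+2Z$ then extends outside the cube, so $c_0=0$.

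In either case the right side of (3) has zero integral against $K(p-\cdot)$ over the whole slice.

**Tails.** The remaining errors arise outside $p+Z$. Their total is at most $(2L+3)^{2d+1}\int_{\mathbb R^d\setminus Z}|K|\le\varepsilon/k_0$. Taking expectations completes the proof. ∎

### A.5 Proof of Lemma 8

Fix a customer, and project the slopes of $u_v$ onto $\Pi$. Let $t$ lie in the interior of their convex hull and on no segment joining two of them.

For each $y\in\Pi^\perp$, the function $p\mapsto u_v(p)-t\cdot p$ attains its minimum on $y+\Pi$. At a minimizer, $t$ must be interior to the subdifferential of the restriction. The minimizer is therefore a unique corner, which we call $c_t(y)$. By the definition of weights,
$$\kappa_{v,\Pi}(A)=\iint\mathbf 1\{c_t(y)\in A\}\,dy\,dt .\tag{4}$$

The point $c_t(y)$ is determined by a tie among three pieces with non-collinear projected slopes. Each such triple defines an affine function of $y$. By Cramer's rule, all these functions have Lipschitz constant at most a moderate $\ell$ that is independent of the customer. Uniqueness makes $c_t$ continuous. A continuous selection from finitely many $\ell$-Lipschitz affine maps is $\ell$-Lipschitz.

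Let $S_t=\{y:c_t(y)\in p+3Z\}$. For $y\in S_t+\rho(\mathsf B/\Pi)$ we have
$$c_t(y)\in p+3Z+\ell\rho\mathsf B\subset x+\Lambda_1Z^\rho,\qquad \Lambda_1=3+\ell+\sqrt d .$$

Let $a_1,\ldots,a_{d-2}$ be the semi-axes of $Z/\Pi$. The set $S_t$ lies in a translate of $3Z/\Pi$. So the convolution of the indicators of $S_t$ and $\rho(\mathsf B/\Pi)$ is at most $C\prod_i\min(a_i,\rho)$. Its integral is a constant times $|S_t|\rho^{d-2}$. Consequently,
$$|S_t+\rho(\mathsf B/\Pi)|\ge c\,|S_t|\prod_i\frac{\max(a_i,\rho)}{a_i}\ge c\,|S_t|\,\frac{|Z^\rho/\Pi|}{|Z/\Pi|}.$$
The last step uses $Z^\rho\subset Z+\rho\mathsf B$. Integrate over $t$, apply (4), and take expectations. ∎

### A.6 Proof of Lemma 9

Fix a level $\rho$. Put $\rho_i=\max(r_i,\rho)$, and let $m$ be the number of indices $k\le d/2$ with $\rho_{2k}\le\sqrt\varepsilon$.

**Round planes exist.** Let $V$ be a subspace of dimension $d-2k+2$ cut out by vectors of $\mathcal A$. We claim that $V$ contains a plane of $\mathcal P$ that is round at level $\rho_{2k}$.

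Let $P$ be the orthogonal projection onto the $2k$ shortest principal directions of $Z$. Then $|Pz|\le\rho_{2k}$ on $Z^{\rho_{2k}}$. By counting dimensions, $P$ fixes a plane in $V$ pointwise.

Take an integer basis $b_1,b_2,\ldots$ of $V$ with sup-norms at most $H$. Its Gram determinant is at least one. The unit bivector of the fixed plane is therefore a combination of the $b_i\wedge b_j$ with moderate coefficients. Hence $|Pb_i\wedge Pb_j|\gtrsim1$ for some pair.

On $\Pi=\operatorname{span}(b_i,b_j)$, the two singular values of $P$ are at most one and have product $\gtrsim1$. Thus $|z|\lesssim|Pz|$ on $\Pi$. This proves the claim for a moderate $\Lambda_0$.

**A passed test constrains two linear forms.** For independent $a,a'\in\mathcal A$, let $\pi(p)=(a\cdot p,a'\cdot p)$. Three pieces of $u_v$ with slope differences $a,a'$ tie on a flat $\pi^{-1}(t)$. Let $\nu_\pi$ be the expected counting measure of these points $t\in\mathbb R^2$. Its total mass is moderate.

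Every corner of a $\Pi$-slice lies on such a flat, with $\pi$ injective on $\Pi$. A flat meets $p+W$ in volume at most $|W\cap\ker\pi|\lesssim|W|/|\pi W|$. It follows that
$$M_\Pi(p,W)\lesssim|W\cap\Pi|\sum_{\pi\text{ injective on }\Pi}g_{\pi,W}(\pi p),\qquad g_{\pi,W}(t)=\frac{\nu_\pi(t+\pi W)}{|\pi W|}.\tag{5}$$
Each $g_{\pi,W}$ has a moderate integral over $\mathbb R^2$.

Let $p$ lie in a surviving level-$\rho$ tile. The tile containing $p$ at level $\rho_{2k}$ passed every test. Put $W=3\Lambda_1Z^{\rho_{2k}}$. By Lemma 6, every plane $\Pi$ that is round at that level has $M_\Pi(p,W)\gtrsim\varepsilon$. It also has $|W\cap\Pi|\lesssim\rho_{2k}^2$.

By (5), some $\pi$ injective on $\Pi$ satisfies $g_{\pi,W}(\pi p)\gtrsim\varepsilon/\rho_{2k}^2$. Markov's inequality shows that $\pi p$ lies in a set $A_{\pi,k}$, independent of $p$, with
$$|A_{\pi,k}|\lesssim\rho_{2k}^2/\varepsilon .$$

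**Independent constraints.** Start with $V_0=\mathbb R^d$. For $k=1,\ldots,m$, choose a plane in $V_{k-1}$ that is round at level $\rho_{2k}$. Obtain $\pi_k$ as above, and set $V_k=V_{k-1}\cap\ker\pi_k$. Each step lowers the dimension by exactly two.

The integer map $(\pi_1,\ldots,\pi_m)$ has rank $2m$. Coordinate functionals complete it to an integer matrix whose determinant has absolute value at least one. All tiles lie in a ball of moderate radius, and the number of possible sequences $(\pi_k)$ is moderate. The surviving tiles therefore have total volume $\lesssim\prod_{k\le m}(\rho_{2k}^2/\varepsilon)$.

Dividing by the volume of one tile bounds their number, up to a moderate factor, by
$$\varepsilon^{-m}\prod_{k\le m}\frac{\rho_{2k}}{\rho_{2k-1}}\prod_{i>2m}\frac1{\rho_i}.\tag{6}$$

If $2m=d$, the first product is at most $\rho_d/\rho_1\lesssim\varepsilon^{-1/2}$. If $2m<d$, that product times $1/\rho_{2m+1}$ is at most $1/\rho_1\lesssim1/\varepsilon$. Each of the other $d-2m-1$ factors is then at most $\varepsilon^{-1/2}$. In both cases, (6) is $\lesssim\varepsilon^{-(d+1)/2}$. ∎

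### A.7 Proof of Theorem 1

Suppose every test average is within $\tau$ of its mean. A discarded tile then has $M_\Pi(x,\Lambda_1Z^\rho)\le3\tau$ for some $\Pi$. By Lemmas 7 and 8, we can fix $\tau\gtrsim\varepsilon$ so that $\|K*f\|_\infty\le2\varepsilon/k_0$ on every discarded tile.

The Stage 2 estimator averages terms of moderate size, and its bias is at most $\varepsilon/k_0$. The numbers of possible tests and of grid points are polynomial in $L/\varepsilon$. By Hoeffding's inequality, some $N\lesssim\varepsilon^{-2}$ makes both of the following true with probability at least $1-\varepsilon/(dL)$:

- Every test average is within $\tau$ of its mean.
- Every Stage 2 estimate is within $\varepsilon/k_0$ of its mean.

On this event, Lemma 9 bounds the number of customers by $\widetilde O(\varepsilon^{-(d+1)/2}\cdot\varepsilon^{-2})$. We stop and output an arbitrary price if that budget is exceeded. By (P1), on the same event, $\sum_K\widehat F_K$ is within $3\varepsilon$ of $\varphi*f$ on $\mathcal G$.

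Define $\bar R(x)=\int\varphi(p-x)\,p\cdot f(p)\,dp$. Then $|\bar R(x)-x\cdot(\varphi*f)(x)|\le CL\sigma\le C\varepsilon$. Apply Lemma 4 to a price with revenue at least $R^\star-\varepsilon$. The grid point nearest the center of the resulting ball has $\bar R\ge R^\star-3\varepsilon$. Hence $\bar R(p')\ge R^\star-C\varepsilon$.

The output has expected revenue at least $\bar R(p')$, and the failure event costs at most $\varepsilon$. Rescaling $\varepsilon$ proves the sample bound.

For regret, run this learner and then post its output in all remaining rounds. The regret is $\widetilde O(\varepsilon^{-(d+5)/2})+T\varepsilon$. Take $\varepsilon=T^{-2/(d+7)}$; bounded horizons are absorbed into the constant. ∎

## Appendix B: Proofs for the Lower Bounds

A local bump in demand is easy to create with a signed measure of customers. We remove its negative part by passing it through increasing scales, until a fixed background population absorbs it.

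### B.1 Polytope customers

Let $P$ be a polytope with integer vertices, and let $z\in\mathbb R^d$. The customer $(P,z)$ buys the vertex $q$ of $P$ that maximizes $(z-p)\cdot q$. We temporarily allow negative quantities and translate all baskets at the end.

Encode a basket by the monomial $\zeta^q=\prod_i\zeta_i^{q_i}$. Let $G_P(x)$ be the monomial of the vertex minimizing $x\cdot q$, which is unique for almost every $x$. If $z$ has density $g$, the basket distribution at $p$ is $(G_P*g)(p)$. Multiplying by $\zeta^o$ translates $P$ by $o$.

Write $F\preceq F'$ if $F'-F$ is the basket distribution, as a function of price, of a finite nonnegative measure of polytope customers. This relation is preserved by sums, by convolution with nonnegative densities, and by multiplication with Laurent polynomials that have nonnegative coefficients.

A *block cube* has the form
$$Q=\Big\{\sum_{j=1}^kt_j\mathbf 1_{I_j}:t\in[0,1]^k\Big\},$$
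where $I_1,\ldots,I_k$ are disjoint nonempty sets of goods. With $y_j=\sum_{i\in I_j}x_i$ and $\omega_j=\prod_{i\in I_j}\zeta_i$, we have
$$G_Q=\prod_{j=1}^k\big(\omega_j+(1-\omega_j)\mathbf 1\{y_j>0\}\big).\tag{7}$$

An *order polytope* is a block cube cut by inequalities $t_i\ge t_j$ (Stanley, 1986). Its vertices lie in $\{0,1\}^d$, because every feasible $t$ is the average of its threshold roundings, which are also feasible.

**Lemma 10 (Cutting).** Every order polytope satisfies $G_P\preceq C\sum_QG_Q$, where the sum is over all block cubes.

*Proof.* Cut an order polytope $P$ by the hyperplane $t_i=t_j$. Let $P_1,P_2$ be the two closed parts and $P_0$ their intersection. Suppose a generic linear objective is optimized over $P$ at a point of $P_1$. By convexity, its optimum over $P_2$ is in $P_0$. The other case is symmetric, so
$$G_{P_1}+G_{P_2}=G_P+G_{P_0}\quad\text{almost everywhere}.$$
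Thus $G_{P_1}\preceq G_P+G_{P_0}$. The polytope $P_0$ is an order polytope with two blocks merged. Both $P$ and $P_0$ use fewer inequalities than $P_1$, and induction finishes the proof. ∎

### B.2 Two differential identities

For a block cube, choose one good from each block and let $b_j$ be its coordinate vector. Let $\partial_j$ denote differentiation along $b_j$. On functions of $y$ it acts as $\partial/\partial y_j$. All derivatives below are distributional.

**Lemma 11.**

(a) Let $P=\{1\ge t_1\ge\dots\ge t_k\ge0\}$. Put $D_0=-\partial_1$, $D_j=\partial_j-\partial_{j+1}$ for $0<j<k$, and $D_k=\partial_k$. Then
$$D_0D_1\cdots D_kG_P=\sum_{j=1}^k\omega_1\cdots\omega_{j-1}(\omega_j-1)\,\partial_j\delta(y).$$

(b) Let $Q$ have $k\ge3$ blocks, and let $Q^-$ be obtained by deleting block 3. Put $P=Q\cap\{t_1\ge t_2\ge t_3\}$, $P'=Q\cap\{t_2\ge t_1\ge t_3\}$, and $\mathcal D=\partial_1\partial_2(\partial_2-\partial_1)$. There are third-order constant-coefficient operators $\mathcal D',\mathcal D''$ such that
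$$\mathcal DG_Q=\omega_3\,\mathcal DG_{Q^-}+(1-\omega_3)\big(\mathcal D'G_P-\mathcal D''G_{P'}\big).$$

*Proof.* (a) The vertices of $P$ have costs $s_0=0$ and $s_j=y_1+\dots+y_j$. Vertex $j$ is selected with indicator $\prod_{i\ne j}\mathbf 1\{s_i-s_j>0\}$. The differences $s_i-s_j$, $i\ne j$, are unimodular coordinates, and their coordinate derivatives are the $D_i$. So $\prod_{i\ne j}D_i$ maps this indicator to $\delta(y)$. The left side therefore equals $\sum_{j=0}^k\omega_1\cdots\omega_jD_j\delta$. Regrouping gives the claim.

(b) Blocks beyond the third contribute a common factor, so assume $k=3$. Let $\mathcal D'=D_0D_1D_2$, and obtain $\mathcal D''$ from it by exchanging indices 1 and 2. Put $F=\mathcal D'G_P-\mathcal D''G_{P'}$. Subtracting the two instances of (a) gives
$$\partial_3F=(\omega_1-1)(\omega_2-1)(\partial_2-\partial_1)\delta(y).$$
Locally in $(y_1,y_2)$, both $G_P$ and $G_{P'}$ are constant for sufficiently negative $y_3$. Thus $F$ vanishes there. Integrating in $y_3$ and using (7), we get $F=\mathbf 1\{y_3>0\}\,\mathcal DG_{Q^-}$. The claim now follows from the third factor of (7). ∎

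### B.3 Passing to a larger scale

Fix a smooth $b\ge0$ that is supported in $2\mathsf B$ and is at least one on $\mathsf B$. For a center $z$, put $b_\rho(x)=\rho^{-d}b((x-z)/\rho)$. Define
$$\mathbb A_\rho=\sum_QG_Q*b_\rho,\qquad \mathbb S_\rho=\sum_{Q\text{ with at most two blocks}}G_Q*b_\rho .$$
For an integer $\Delta\ge1$, define the tent weights
$$w_j=\sum_{o\in\mathbb Z^d}\big((j+1)\Delta-\|o\|_\infty\big)_+\,\zeta^o .$$

**Lemma 12 (One scale).** There are constants $s>2$, $1\le\lambda<s^2$, $\Delta$ and $C$, depending only on $d$, such that for all $j\ge0$ and $\rho>0$,
$$w_j\mathbb A_\rho\preceq\lambda\,w_{j+1}\mathbb A_{s\rho}+C\,w_{j+1}\mathbb S_{s\rho}.$$

*Proof.* By translation and dilation, assume $z=0$ and $\rho=1$. Let $t\ge1$ be a parameter. Put $s=C_0t$, with $C_0=C_0(d)$ large enough that every density below is supported in $s\mathsf B$. We write $C(t)$ for constants that may also depend on $t$.

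Cubes with at most two blocks contribute at most $C(t)w_{j+1}\mathbb S_s$. Now fix a cube $Q$ with $k\ge3$ blocks.

For a vector $e$, let $A_e$ be the uniform probability measure on the segment from $0$ to $te$. The measure $\delta-A_e$ has total variation two. It is also the derivative along $e$ of a finite measure on that segment.

Label the edge $\{i,i'\}$, $i<i'$, of the complete graph on $\{0,\ldots,k\}$ by $b_{i'}-b_i$, where $b_0=0$. Expand $b$ using the convolution identity
$$\delta=\prod_{\text{edges }e}\big(A_e+(\delta-A_e)\big).$$
For each term, consider the graph of edges that use the factor $A_e$.

**At most two components.** The term is averaged along $k-1$ independent directions. The function $G_Q$ is invariant along the kernel of the block-sum map. We may thus also average along $d-k$ fixed integer directions spanning that kernel.

After these $d-1$ independent averages at scale $t$, the density is bounded by $Ct^{-(d-1)}$. Its absolute value is therefore at most $Ct\,b_s$. Over all cubes, these terms contribute at most $C_1t\,w_{j+1}\mathbb A_s$, with $C_1$ independent of $t$.

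**At least three components.** Relabel the blocks so that $0,1,2$ lie in different components. The term contains the factors $\delta-A_e$ for the directions $b_1$, $b_2$ and $b_2-b_1$. It therefore equals $\mathcal D\phi$ for a smooth compactly supported $\phi$.

Apply Lemma 11(b) repeatedly to delete blocks $3,\ldots,k$. This expresses $G_Q*\mathcal D\phi$ as a sum of two kinds of terms:

- One term $\omega_3\cdots\omega_k\,G_{Q'}*g$, where $Q'$ has two blocks.
- Terms $\omega_3\cdots\omega_{i-1}(1-\omega_i)\,G_P*g$, where $P$ is an order polytope.

In every case $|g|\le C(t)b_s$. After multiplication by $w_j$, the first kind is at most $C(t)w_{j+1}\mathbb S_s$.

The coefficients of $w_j$ are 1-Lipschitz in the sup-norm. Hence the coefficients of $\omega_3\cdots\omega_{i-1}(1-\omega_i)w_j$ have absolute value at most one. They are supported on $\|o\|_\infty\le(j+1)\Delta$, where the coefficients of $w_{j+1}$ are at least $\Delta$. By Lemma 10, all terms of the second kind together are at most $(C(t)/\Delta)\,w_{j+1}\mathbb A_s$.

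Choose $t$ so that $\lambda=C_1t+1<(C_0t)^2$. Then choose $\Delta\ge C(t)$. ∎

### B.4 Proof of Theorem 2

**A local bump.** Fix a smooth $h_0$ with support in the open unit ball and $\nabla h_0(0)=e_1$. For $z\in[1/2,1]^d$ and small $\rho,\mu>0$, put $h(x)=\mu\rho\,h_0((x-z)/\rho)$.

Apply Lemma 11(a) with $d$ singleton blocks and the signed density $g=D_0\cdots D_dh$. We have $|g|\le C\mu b_\rho$, and
$$\Gamma_z:=G_P*g=\sum_{i=1}^d\zeta_1\cdots\zeta_{i-1}(\zeta_i-1)\,\partial_ih .$$
This perturbation has total mass zero and vanishes outside $z+\rho\mathsf B$. It changes mean demand by $\nabla h$. Lemma 10 gives
$$-\Gamma_z\preceq C\mu\,\mathbb A_\rho .\tag{8}$$

**A background that absorbs it.** Let $U$ be the uniform density on $[-3,4]^d$, and put $\mathbb U=\sum_QG_Q*U$. The function $G_Q*b_r$ depends only on the image of $b_r$ under the block-sum map. For $k$ blocks and $r\le1$, this image has density at most $Cr^{-k}$. On its support, the image of $U$ has density at least $c$. Therefore $\mathbb S_r\preceq Cr^{-2}\mathbb U$.

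Let $J$ be the largest integer with $s^J\rho\le1$. Then $\mathbb A_{s^J\rho}\preceq C\mathbb U$. Iterating Lemma 12 yields
$$\mathbb A_\rho\preceq w_0\mathbb A_\rho\preceq C\rho^{-2}\,w\,\mathbb U,\qquad w=\sum_{j=0}^J(\lambda/s^2)^jw_j .$$
The coefficients of $w_j$ sum to at most $C(j+1)^{d+1}$. So $w$ has total mass at most $C$, uniformly in $J$. It is symmetric about the origin and does not depend on $z$.

Let $\theta>0$ be a small constant. By (8), the choice $\mu=c\theta\rho^2$ gives
$$\theta w\mathbb U+\Gamma_z\succeq0\quad\text{for every }z.\tag{9}$$

Add price-insensitive customers of mass $\theta$ for each of the $d+1$ baskets that appear in $\Gamma_z$. Translate all baskets by $L_0\mathbf 1$, where $L_0=(J+1)\Delta$. They now lie in $\{1,\ldots,2L_0\}^d$, so $L\ge2L_0$ suffices.

Each customer $(P,z')$ comes from a monotone valuation. Give each vertex $q'$ the value $M+z'\cdot q'$, with $M$ sufficiently large. Give any basket the largest value of a vertex that it contains, or zero if it contains none. Ties are broken in favor of the prescribed vertex.

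**Flattening the revenue.** By (7) and the symmetry of $w$, the unperturbed mean demand has the form
$$\sum_aa\,S_a\big(a\cdot p/\|a\|_1\big).$$
Here $a$ ranges over the nonzero vectors of $\{0,1\}^d$ and the vector $L_0\mathbf 1$. Each $S_a$ has supremum and Lipschitz constant at most $C_2\theta$.

Let $\Phi(t)=4-4t$ on $[0,1/2]$ and $\Phi(t)=1/t$ on $[1/2,1]$. Since $\Phi\ge1$ and $\Phi'\le-1$, the function $C_2\theta\Phi-S_a$ is nonnegative and nonincreasing. Add customers who want only the bundle $a$, with this function as their demand at average unit price $t$.

The total mass is at most $C\theta$. Fix $\theta$ so that it is at most one, and let all remaining customers buy nothing. This defines a base distribution. By (9), for every $z$ there is also a customer distribution whose basket law differs from the base by exactly $\zeta^{L_0\mathbf 1}\Gamma_z$.

We have $t\Phi(t)\le1$, with equality for $t\ge1/2$. The base revenue therefore attains its maximum $R_0$ everywhere on $[1/2,1]^d$. Under alternative $z$, revenue at $z$ is at least $R_0+\mu/2$. Outside $z+\rho\mathsf B$ it is at most $R_0$.

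**Testing.** Choose $M'\ge c\rho^{-d}$ centers in $[1/2,1]^d$ whose balls are disjoint. Under alternative $z$, an observation outside its ball has the base law. Inside the ball, only $d+1$ basket probabilities change. Each changes by at most $C\mu$ and has base value at least $\theta$. For small $\mu$, the divergence of one observation is at most $C\mu^2$.

Consider a learner that uses $n$ customers. Let $n_z$ be its expected number of queries in ball $z$ under the base law. The chain rule and Pinsker's inequality give
$$\mathbb P_z(\hat p\in z+\rho\mathsf B)\le\mathbb P_0(\hat p\in z+\rho\mathsf B)+C\mu\sqrt{n_z}.$$
The average of the right side over centers is at most $1/M'+C\mu\sqrt{n/M'}$. If $n\le cM'/\mu^2$, some alternative thus has expected revenue gap at least $\mu/4$.

Take $\mu=8\varepsilon$. Then $\rho=\Theta(\sqrt\varepsilon)$ and $L_0=O(\log(1/\varepsilon))$. Every $\varepsilon$-optimal learner needs $n\ge c\,\varepsilon^{-d/2-2}$.

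Finally, a policy with regret at most $\varepsilon T$ gives an $\varepsilon$-optimal learner by outputting one of its $T$ prices uniformly at random. Taking $\varepsilon$ to be a small constant times $T^{-2/(d+4)}$ proves the regret bound. ∎

### B.5 Proof of Proposition 3

Replace each block cube in $\mathbb A_\rho$ by the sum of its one-block cubes, and call the result $\mathbb L_\rho$. It has the same mean demand as $\mathbb A_\rho$. The projection argument of Appendix B.4 gives $\mathbb L_\rho\preceq C\rho^{-1}\mathbb U$.

Let $C_3$ be the constant in (8), and take $\mu=c\theta\rho$. Both summands of
$$(\Gamma_z+C_3\mu\mathbb A_\rho)+(\theta\mathbb U-C_3\mu\mathbb L_\rho)$$
come from nonnegative populations with baskets in $\{0,1\}^d$. Their total mass is $O(\theta)$. Their combined mean demand is that of $\theta\mathbb U$, plus $\nabla h$.

Flatten the revenue and complete the mass to one as before, without translating baskets. With $\mu=8\varepsilon$, there are now $\Omega(\varepsilon^{-d})$ disjoint balls. A Gaussian observation has divergence $O(\varepsilon^2)$ inside the perturbed ball and zero outside it. The same testing argument gives $n=\Omega(\varepsilon^{-(d+2)})$. ∎
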